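\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=0pt,parsep=2pt,topsep=2pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\def\X{\mathbb{X}}
\def\A{\mathbb{A}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Pr{\mathbf{P}}
\def\G{\mathcal{G}}
\def\F{\mathcal{F}}
\def\K{\mathcal{K}}
\def\Av{\mathsf{A}}
\def\ind{\mathbf{1}}

\begin{document}

\title{On Pathwise Optimality of Nonrandomized Stationary Policies in Average-Cost Markov Decision Processes: A Sharp Integral Test on the Duality Gap}
\author{Claude}
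\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a solution of the linear program for an average-cost Markov decision process (MDP) on Borel spaces can be replaced by a nonrandomized stationary policy that is optimal along almost every sample path. We assume no ergodicity, no continuity and no optimality equation. Let $e(H)$ be the duality gap that remains when the dual function is bounded by $H$. If
$\int_2^\infty \sqrt{e(H)/\log H}\;dH/H<\infty$,
then one such policy is pathwise optimal at almost all states under the optimal invariant measure. This test is sharp. For every nonincreasing function that fails it, we construct a compact, weakly continuous MDP with two actions and a gap below that function, in which every nonrandomized stationary policy is pathwise suboptimal by a fixed amount at almost all states. If instead the policy may be chosen for the initial state, no rate condition is needed, provided that the action space is countable and the transition laws have no singular continuous part. For this class we also realize every extreme occupation measure as an almost sure limit of state-action frequencies, and we solve problems with $d$ constraints by mixing $d+1$ nonrandomized stationary policies.
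\end{abstract}

\noindent{\bf Keywords:} Markov decision processes; Borel spaces; pathwise average cost; nonrandomized stationary policies; infinite-dimensional linear programs; duality; constraints

\tableofcontents

\section{Introduction}

This paper concerns discrete-time Markov decision processes (MDPs) on Borel spaces under the long-run average cost criterion. We want to know when the linear programming (LP) approach yields a nonrandomized stationary policy that is optimal on almost every sample path.

For finite spaces the answer is classical. The primal program minimizes the cost over ergodic occupation measures, its extreme points come from nonrandomized stationary policies \cite{Der70}, and the ergodic theorem applies to these policies. Borkar \cite{Bor88} developed this method for countable state spaces. For Borel spaces, the existence of an optimal occupation measure was studied by Kurano \cite{Kur89} and Hern\'andez-Lerma \cite{HL93}, and LP duality by Hern\'andez-Lerma and Lasserre \cite{HL94,HL99}, in lower-semicontinuous models. Yu \cite{YuMP,YuLP} proved existence and the absence of a duality gap for countable action spaces and strictly unbounded costs, with a majorization condition in place of continuity.

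The stationary policy supplied by these Borel-space results is randomized. It is pathwise optimal at almost all states under its invariant measure, and at all states if it induces a positive Harris recurrent chain \cite{Las99,VA99,YuMP}. Two methods have been used to remove the randomization. One passes from a maximizing sequence of the dual program to the average cost optimality equation, which requires integrable bounds on that sequence (\cite[Thm.~12.4.2]{HL99}, \cite[Prop.~3.1, Rem.~3.4]{YuLP}). The other shows that extreme occupation measures are nonrandomized, which requires irreducibility or minorization conditions; see Arapostathis and Y\"uksel \cite{AY23}. In general, the linear program can have a unique solution that randomizes at almost every state (Remark~\ref{rem-shift}). An optimal nonrandomized stationary policy then has no optimal invariant measure to which the ergodic theorem could be applied.

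The main contributions of this paper are the following.
\begin{enumerate}
\item[(i)] We show that a single nonrandomized stationary policy is pathwise optimal at almost all states if the duality gap closes fast enough to pass an integral test (Theorem~\ref{thm-test}). The state and action spaces are arbitrary Borel spaces.
\item[(ii)] We prove that this test is exactly the right condition on the rate. Every rate that fails it admits a counterexample within the class of MDPs studied in \cite{YuLP} (Theorem~\ref{thm-sharp}).
\item[(iii)] For countable action spaces and transition laws without a singular continuous part, we show that almost every initial state has its own pathwise optimal nonrandomized stationary policy, whatever the rate (Theorem~\ref{thm-state}). We extend this result to extreme occupation measures and to constrained MDPs (Theorems~\ref{thm-extreme} and~\ref{thm-constr}).
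\end{enumerate}

Section~\ref{sec-2} describes the model and the linear programs. Sections~\ref{sec-3} and~\ref{sec-4} state and discuss the results for unconstrained and constrained MDPs, respectively. The proofs are collected in Section~\ref{sec-5}.

\section{Preliminaries}\label{sec-2}

Functions, sets and policies are Borel measurable unless stated otherwise. We write $\|\cdot\|$ for the supremum norm of a function and for the total variation norm of a measure. The abbreviations a.a.\ and a.s.\ stand for ``almost all'' and ``almost surely.'' See \cite[Chap.~7]{BS78} for Borel spaces and analytic sets.

\subsection{MDP Model and Average Costs}

The state space $\X$ and the action space $\A$ are Borel spaces. The admissible state-action pairs form a Borel set $\Gamma\subset\X\times\A$ that contains the graph of a Borel function on $\X$. The transition law is a stochastic kernel $q(dy\,|\,x,a)$, and the one-stage cost is $c:\Gamma\to[0,\infty)$. We regard a function $h$ on $\X$ also as a function on $\Gamma$, and we put $qh(x,a):=\int h(y)\,q(dy\,|\,x,a)$.

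A policy $\pi$, possibly randomized and history-dependent, and an initial state $x$ determine the law $\Pr^\pi_x$ of the process $\{(x_t,a_t)\}_{t\ge0}$. The corresponding expectation is $\E^\pi_x$. A stationary policy is a stochastic kernel $\mu(da\,|\,x)$ that obeys the control constraint. The set of \emph{nonrandomized stationary} policies is denoted by $\F$; its elements are the functions $f:\X\to\A$ with graph in $\Gamma$. For a function $\phi$ on $\Gamma$, let
$$\Av_n\phi:=n^{-1}\sum_{t=0}^{n-1}\phi(x_t,a_t).$$
The expected average cost is $J(\pi,x):=\limsup_n\E^\pi_x[\Av_nc]$.

For a bounded function $h$ on $\X$, define
$$N_n(h):=\sum_{t<n}(qh-h)(x_t,a_t)=h(x_n)-h(x_0)-\sum_{t<n}\big(h(x_{t+1})-qh(x_t,a_t)\big).$$
The last sum is a martingale with bounded increments whose conditional variances are at most $\|h\|^2$. The martingale strong law and Doob's inequality therefore give, for all $\pi$ and $x$,
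\begin{equation}\label{eq-mart}
n^{-1}N_n(h)\to0\quad\Pr^\pi_x\text{-a.s.},\qquad \E^\pi_x\Big[\max_{m\le n}|N_m(h)|\Big]\le4\|h\|\sqrt n.
\end{equation}

\subsection{Linear Programs and Pathwise Optimality}

A finite measure $\gamma$ on $\Gamma$ is \emph{invariant} if $\int(qh-h)\,d\gamma=0$ for all bounded $h$. Let $\G$ be the convex set of invariant probability measures, also called ergodic occupation measures. Each $\gamma\in\G$ has the form $\mu(da\,|\,x)\,\hat\gamma(dx)$, where $\mu$ is a stationary policy and the marginal $\hat\gamma$ on $\X$ is invariant for the Markov chain induced by $\mu$. We use the primal and dual programs of \cite[Sect.~3.1]{YuLP}:
\begin{align*}
(\mathrm P)\quad&\text{minimize }\textstyle\int c\,d\gamma\quad\text{subject to }\gamma\in\G;\\
(\mathrm P^*)\quad&\text{maximize }\rho\quad\text{subject to }\rho+h\le c+qh\text{ on }\Gamma,\quad\rho\in\R,\ h\text{ bounded}.
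\end{align*}

\begin{assumption}\label{as-lp}
The program $(\mathrm P)$ is solvable with a finite value $\rho^*$, and $\sup(\mathrm P^*)=\rho^*$.
\end{assumption}

By \cite[Thm.~3.1]{YuLP}, this holds under the strict unboundedness and majorization conditions of that paper. These include every model with a compact state space, finitely many actions admissible at all states, a weakly continuous $q$ and a continuous $c$.

If $(\rho,h)$ is feasible for $(\mathrm P^*)$, then $\Av_nc\ge\rho-n^{-1}N_n(h)$. So Assumption~\ref{as-lp} and (\ref{eq-mart}) imply that $\liminf_n\Av_nc\ge\rho^*$ a.s.\ and $J(\pi,x)\ge\rho^*$, for every policy and initial state. This justifies the next definition.

\begin{definition}
A policy $\pi$ is \emph{pathwise optimal at $x$} if $\Av_nc\to\rho^*$ both $\Pr^\pi_x$-a.s.\ and in $L^1(\Pr^\pi_x)$.
\end{definition}

If $\gamma^*=\mu^*(da\,|\,x)\,p^*(dx)$ solves $(\mathrm P)$, the ergodic theorems show that the randomized policy $\mu^*$ is pathwise optimal at $p^*$-a.a.\ states (cf.\ \cite[Rem.~3.1]{YuMP}). Our question is whether a policy in $\F$ can do the same.

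\section{Nonrandomized Stationary Policies for Average-Cost MDPs}\label{sec-3}

We first seek one policy for almost all initial states. We then allow the policy to depend on the initial state.

\subsection{An Integral Test on the Duality Gap}

Under Assumption~\ref{as-lp}, define for $H\ge0$
$$e(H):=\rho^*-\sup\big\{\rho\;\big|\;(\rho,h)\text{ is feasible for }(\mathrm P^*),\ \|h\|\le H\big\}.$$
This function is finite and nonincreasing. The absence of a duality gap means that $e(H)\to0$ as $H\to\infty$.

\begin{theorem}[sufficiency of the test]\label{thm-test}
Let Assumption~\ref{as-lp} hold, and suppose that
\begin{equation}\label{eq-test}
\int_2^\infty\sqrt{\frac{e(H)}{\log H}}\;\frac{dH}{H}<\infty.
\end{equation}
Then for every solution $\gamma^*$ of $(\mathrm P)$, with marginal $p^*$, some $f\in\F$ is pathwise optimal at $p^*$-a.a.\ states.
\end{theorem}

\begin{theorem}[sharpness of the test]\label{thm-sharp}
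Let $\bar e:[0,\infty)\to(0,\infty)$ be a nonincreasing function for which the integral in {\rm(\ref{eq-test})}, with $\bar e$ in place of $e$, diverges. There is an MDP with a compact metrizable state space, $\Gamma=\X\times\{0,1\}$, a weakly continuous $q$ and a continuous $c$, such that the following hold:
\begin{enumerate}
\item[\rm(i)] Assumption~\ref{as-lp} is satisfied with $\rho^*=1$, and $e(H)\le\bar e(H)$ for all $H$.
\item[\rm(ii)] There is a solution $\gamma^*$ of $(\mathrm P)$, with marginal $p^*$, such that for every $f\in\F$,
$$\limsup_{n\to\infty}\Av_nc\ge9/8\quad\Pr^f_x\text{-a.s.},\qquad\text{for }p^*\text{-a.a. }x.$$
\end{enumerate}
\end{theorem}

\begin{rem}[about the test]
The test allows very slow rates. A bound
$$e(H)=O\big((\log H)^{-1}(\log\log H)^{-\theta}\big)$$
guarantees the conclusion of Theorem~\ref{thm-test} if and only if $\theta>2$.

The test can also be checked through discounted problems. Suppose that $c$ is bounded and $\A$ is countable. Let $v_\alpha$ be the optimal $\alpha$-discounted cost function and $m_\alpha:=\inf v_\alpha$. Then $v_\alpha\le c+qv_\alpha-(1-\alpha)m_\alpha$, and hence $e\big(\|c\|/(1-\alpha)\big)\le\rho^*-(1-\alpha)m_\alpha$.\qed
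\end{rem}

\begin{rem}[optimal occupation measures can be necessarily randomized]\label{rem-shift}
Let $\X=\{0,1\}^{\mathbb N}$, and let the action $a\in\{0,1\}$ prepend the symbol $a$ to the state. The elements of $\G$ correspond to the shift-invariant probability measures, with $\mu$ the conditional law of the first symbol given the others. By Jenkinson's theorem \cite{Jen06}, the fair coin-tossing measure is the unique minimizing measure of some continuous $c\ge0$. The only solution of $(\mathrm P)$ then uses both actions at almost every state.\qed
\end{rem}

\begin{rem}[the obstruction is a pathwise one]\label{rem-mean}
Convergence of $\Av_nc$ to $\rho^*$ in $L^1$ can be achieved without any rate condition (see the end of Section~\ref{sec-prf-test}). So the MDPs of Theorem~\ref{thm-sharp} have policies in $\F$ whose expected average cost is optimal $p^*$-almost everywhere.

Earlier counterexamples concern countable state spaces. Fisher and Ross \cite{FR68} showed that an optimal nonrandomized stationary policy need not exist. Cavazos-Cadena, Montes-de-Oca and Sladk\'y \cite{CMS14} showed that, with unbounded rewards, expected optimality need not imply sample-path optimality. In Theorem~\ref{thm-sharp} the cost is bounded, and the failure occurs at states that are typical for an optimal invariant measure.\qed
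\end{rem}

\subsection{Optimality at a Given Initial State}

\begin{assumption}\label{as-noise}
The action space is countable. There is a $\sigma$-finite measure $\nu$ on $\X$ such that, for each $(x,a)\in\Gamma$, the $\nu$-singular part of $q(\cdot\,|\,x,a)$ is concentrated on a countable set, which may depend on $(x,a)$.
\end{assumption}

This covers transition densities, and in particular the majorization condition of \cite{YuLP} with its exceptional set $D$ empty. It also covers systems driven by discrete disturbances, such as the belief MDP of a finite partially observable MDP, and mixtures of the two types. No recurrence is required.

\begin{theorem}[pathwise optimality without a rate]\label{thm-state}
Let Assumptions~\ref{as-lp} and~\ref{as-noise} hold, and let $\gamma^*$ solve $(\mathrm P)$, with marginal $p^*$. For $p^*$-a.a.\ $x$, there exists $f_x\in\F$ that is pathwise optimal at $x$.
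\end{theorem}

\begin{rem}[comparison of the theorems]
In each MDP constructed for Theorem~\ref{thm-sharp}, the measure $p^*$ is carried by an absorbing set on which all transition laws are discrete. Theorem~\ref{thm-state} applies on that set. Thus almost every state has a pathwise optimal policy in $\F$, but each policy in $\F$ is pathwise optimal only on a $p^*$-null set.

For partially observable MDPs, Venel and Ziliotto \cite{VZ16} used invariant measures to obtain nonrandomized policies that are nearly optimal for a pathwise criterion. Their result covers all initial beliefs, but their policies depend on the history.\qed
\end{rem}

\begin{rem}[questions left open]
We do not know whether Assumption~\ref{as-noise} can be dropped from Theorem~\ref{thm-state}. Nor do we know whether $\gamma^*$ in Theorem~\ref{thm-sharp} can be made the unique solution of $(\mathrm P)$.\qed
\end{rem}

\section{Extension to Constrained Average-Cost MDPs}\label{sec-4}

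\subsection{Extreme Occupation Measures}

By Remark~\ref{rem-shift}, an extreme point of $\G$ need not be an invariant measure of a nonrandomized stationary policy. The correspondence known from finite MDPs nevertheless survives at the level of long-run frequencies.

\begin{theorem}[realization of extreme points]\label{thm-extreme}
Let $\gamma$ be an extreme point of $\G$, and let $\Phi$ be a countable set of real-valued $\gamma$-integrable functions on $\Gamma$.
\begin{enumerate}
\item[\rm(i)] There exists $f\in\F$ such that for $\hat\gamma$-a.a.\ $x$, $\Av_n\phi\to\int\phi\,d\gamma$ in $L^1(\Pr^f_x)$ for all $\phi\in\Phi$.
\item[\rm(ii)] Under Assumption~\ref{as-noise}, for $\hat\gamma$-a.a.\ $x$ there exists $f\in\F$ such that these limits hold both $\Pr^f_x$-a.s.\ and in $L^1(\Pr^f_x)$.
\end{enumerate}
\end{theorem}

If $\Phi$ contains a convergence-determining class, part (ii) says that the empirical state-action distributions converge weakly to $\gamma$ almost surely.

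\subsection{Optimal Mixtures}

Let $c_0,\ldots,c_d:\Gamma\to[0,\infty)$ be cost functions, and let $\kappa_1,\ldots,\kappa_d$ be finite limits. The constrained primal program is
$$(\mathrm P_c)\quad\text{minimize }\textstyle\int c_0\,d\gamma\quad\text{subject to }\gamma\in\G,\quad\int c_i\,d\gamma\le\kappa_i,\ \ 1\le i\le d.$$
Conditions under which it is solvable, and its value is optimal over all policies and initial distributions, are given in \cite{HGL03} and \cite[Thms.~4.1, 4.2]{YuLP}.

\begin{theorem}[mixtures of $d+1$ policies]\label{thm-constr}
Let $\gamma^*$ solve $(\mathrm P_c)$ with a finite value. There exist $m\le d+1$ pairs $(f_j,y_j)\in\F\times\X$, a probability vector $(\alpha_1,\ldots,\alpha_m)$ and numbers $v_{ij}$ such that for all $0\le i\le d$ and $1\le j\le m$,
$$\Av_nc_i\to v_{ij}\ \text{ in }L^1\big(\Pr^{f_j}_{y_j}\big),\qquad\sum_{l=1}^m\alpha_lv_{il}=\int c_i\,d\gamma^*.$$
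Under Assumption~\ref{as-noise}, they can be chosen so that the convergence also holds almost surely.
\end{theorem}

\begin{rem}
One lottery before the first stage thus replaces all later randomization. As in \cite{YuLP}, the initial distribution is free and the constraints are on expected average costs. All $d+1$ costs are reproduced, so lexicographic optimality is preserved too. Mixtures of this size are known to suffice for discounted costs \cite{FS96} and total costs \cite{PZ23}. In those settings the extreme occupation measures are themselves nonrandomized.\qed
\end{rem}

\section{Proofs}\label{sec-5}

We begin with a drift inequality used in all the positive results. We then prove Theorems~\ref{thm-test} and~\ref{thm-sharp}. Finally we prove Theorem~\ref{thm-extreme} and deduce Theorems~\ref{thm-state} and~\ref{thm-constr} from it.

\subsection{A Drift Inequality}

For $\gamma\in\G$, let $\G(\gamma)$ be the set of $\gamma'\in\G$ with $\gamma'\le\ell\gamma$ for some $\ell>1$. For such $\gamma'$ we have $\gamma=\ell^{-1}\gamma'+(1-\ell^{-1})\gamma''$ with $\gamma''\in\G$. Hence $\G(\gamma)=\{\gamma\}$ if $\gamma$ is extreme, and $\G(\gamma)$ consists of solutions of $(\mathrm P)$ if $\gamma$ is a solution with a finite value.

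The recursion in the next proof is the one behind Hopf's maximal ergodic lemma and the filling scheme \cite[Chap.~3]{Kre85}.

\begin{prop}\label{prp-drift}
Let $\gamma\in\G$, $\psi:\Gamma\to[0,\infty]$ and $b\in\R$ satisfy $\int\psi\,d\gamma'<b$ for all $\gamma'\in\G(\gamma)$. There exist $f\in\F$ and $u:\X\to[0,\infty]$, finite $\hat\gamma$-almost everywhere, such that
\begin{equation}\label{eq-drift}
\E^f_x[\Av_n\psi]\le b+u(x)/n,\qquad\forall\,x\in\X,\ n\ge1.
\end{equation}
\end{prop}

\begin{proof}
Write $\gamma=\mu(da\,|\,x)\,p(dx)$, and let $P$ be the transition kernel induced by $\mu$. Put
$$\phi(x):=\int\psi(x,a)\,\mu(da\,|\,x)-b,\qquad u_0:=0,\qquad u_{n+1}:=(\phi+Pu_n)^+.$$
The functions $u_n$ are $p$-integrable and increase to a function $u$ with $u=(\phi+Pu)^+$.

Let $D:=\{u=\infty\}$. Outside $D$ we have $Pu<\infty$, so $P\ind_D\le\ind_D$. Both sides have the same $p$-integral, so they are equal $p$-almost everywhere. Thus the restriction of $p$ to $D$ is invariant, and
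$$0\le\int_D(u_{n+1}-u_n)\,dp=\int_D\phi\,dp+\int_D(\phi+Pu_n)^-\,dp.$$
The last integrand is at most $b$, and at each point of $D$ it vanishes for large $n$. Hence $\int_D\phi\,dp\ge0$. If $p(D)>0$, conditioning $\gamma$ on $\{x\in D\}$ gives $\gamma'\in\G(\gamma)$ with $\int\psi\,d\gamma'\ge b$, contrary to the hypothesis. So $p(D)=0$.

Since $\int(\psi+qu)(x,a)\,\mu(da\,|\,x)\le b+u(x)$, every $x$-section of the Borel set
$$\{(x,a)\in\Gamma\mid\psi(x,a)+qu(x,a)\le b+u(x)\}$$
has positive $\mu(\cdot\,|\,x)$-measure. By the Blackwell--Ryll-Nardzewski theorem \cite[Thm.~2]{BR63}, a Borel set with this property contains the graph of a Borel function $f$. Iterating the inequality under $f$ gives (\ref{eq-drift}).
\end{proof}

\subsection{Proof of Theorem~\ref{thm-test}}\label{sec-prf-test}

Let $H_k:=2^{2^k}$ for $k\ge0$. Since $e$ is monotone, splitting the integral at the points $H_k$ shows that (\ref{eq-test}) is equivalent to
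\begin{equation}\label{eq-series}
\sum_{k\ge0}\sqrt{2^k\,e(H_k)}<\infty.
\end{equation}
Put $e_k:=e(H_k)+4^{-k}$, so that $b:=1+\sum_k\sqrt{2^ke_k}<\infty$. Choose feasible solutions $(\rho_k,h_k)$ of $(\mathrm P^*)$ with $\|h_k\|\le H_k$ and $0\le\rho^*-\rho_k\le e_k$. Define
$$r_k:=c+qh_k-h_k-\rho_k\ge0,\qquad\psi:=\sum_{k\ge0}\sqrt{2^k/e_k}\;r_k.$$
Every solution $\gamma'$ of $(\mathrm P)$ has $\int r_k\,d\gamma'=\rho^*-\rho_k$, and therefore $\int\psi\,d\gamma'<b$. Let $f$ and $u$ be given by Prop.~\ref{prp-drift} for $\gamma^*$. Fix $x$ with $u(x)<\infty$. Then
\begin{equation}\label{eq-rk}
\E^f_x[\Av_nr_k]\le(b+u(x))\sqrt{e_k/2^k},\qquad\forall\,n,k.
\end{equation}

For $j\ge4$, let $k=k(j)$ be determined by $2^{k+2}\le j<2^{k+3}$. Then $\|h_k\|\le2^{j/4}$. For $2^{j-1}\le n\le2^j$, the nonnegativity of $r_k$ gives
$$|\Av_nc-\rho_k|\le Y_j:=2\,\Av_{2^j}r_k+2^{1-j}\max_{m\le2^j}|N_m(h_k)|.$$
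Each $k$ is used for $2^{k+2}$ values of $j$. By (\ref{eq-rk}) and (\ref{eq-mart}),
$$\sum_{j\ge4}\E^f_x[Y_j]\le8(b+u(x))\sum_{k\ge0}\sqrt{2^ke_k}+8\sum_{j\ge4}2^{-j/4}<\infty.$$
So $Y_j\to0$ almost surely and in $L^1$. Since $\rho_k\to\rho^*$, the policy $f$ is pathwise optimal at $x$.\qed

\medskip
For the claim in Remark~\ref{rem-mean}, choose any feasible $(\rho_k,h_k)$ with $\rho^*-\rho_k\le4^{-k}$, and apply Prop.~\ref{prp-drift} with $\psi=\sum_k2^kr_k$ and $b=3$. Then $\E^f_x|\Av_nc-\rho_k|\le2^{-k}(3+u(x))+4\|h_k\|/\sqrt n$. Let $n\to\infty$ and then $k\to\infty$.

\subsection{Proof of Theorem~\ref{thm-sharp}}

We first build a finite MDP in which a nonrandomized stationary policy must accept either an immediate burst of cost or a small risk of one at each of many time scales. We then run infinitely many such MDPs at widely separated speeds.

\subsubsection{A Finite MDP}

\begin{lemma}\label{lem-gadget}
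For all sufficiently large integers $n$ and all $\delta\in[n^{-2},2^{-18}n^{-1}]$, there exist a finite state space $Z$, a transition kernel $q$ with actions $\{0,1\}$, a stationary policy $\mu$ with an invariant distribution $p$, a set $B\subset Z$ and a function $h$ on $Z$ such that:
\begin{enumerate}
\item[\rm(i)] $\int h\,dp=0$, $\|h\|\le2^{3n}$ and $p(B)\le\delta$. The function $g:=h-qh$ does not depend on the action and satisfies $|g-\ind_B|\le\delta$.
\item[\rm(ii)] Call a path $(z_s)_{s\ge0}$ \emph{bad} if, for some $1\le m\le2^{2n+1}$, we have $z_s\in B$ for all $m\le s<2m$. Under every nonrandomized stationary policy, with $z_0\sim p$, the path is bad with probability at least $2^{-16}\sqrt{n\delta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\epsilon:=\frac14\sqrt{\delta/n}$ and $M:=2^{3n}$. Then
$$\tfrac14n^{-1/2}\le n\epsilon=\tfrac14\sqrt{n\delta}\le2^{-11}.$$
The states are $W_l$ and $B_l$, for \emph{levels} $l\in\{0\}\cup\{n+1,\ldots,2n\}$, and one more state $C$. Let $B$ be the set of all $B_l$, and let $W_{2n+1}$ be another name for $W_0$.

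At each step we draw three fresh independent variables:
\begin{itemize}
\item a mark $J$, equal to $j$ with probability $2^{-j}$ for $n<j\le2n+1$, and equal to $0$ otherwise;
\item a uniform variable $U$ on $[0,1]$;
\item a coin that shows heads with probability $1/M$.
\end{itemize}
The next state is given by the first of the following rules that applies.
\begin{enumerate}
\item From $C$, move to $W_0$ if $U\le\delta/M$, and otherwise stay.
\item From $B_l$, move to $C$ if the coin shows heads.
\item From $W_l$ or $B_l$, move to $W_J$ if $J>l$.
\item From $B_0$, move to $W_0$.
\item From $W_l$ with $l\ne0$, under action $1$, move to $B_0$.
\item From $W_l$ with $l\ne0$, under action $0$, move to $B_l$ if $U\le\epsilon2^{-l}$.
\item Stay.
\end{enumerate}
At $W_l$ with $l\ne0$, let $\mu$ take action $1$ with probability $s_l:=2^{-l}/\epsilon$, which is less than $1$ for large $n$. At other states the action has no effect. Let $p$ be an invariant distribution under $\mu$.

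\smallskip\noindent{\bf Proving (i):} Let $h:=M(p(C)-\ind_C)$. It has mean zero and $\|h\|\le M$. For both actions, $h-qh=\ind_B-\delta\ind_C$.

We estimate $p$ by balancing the flows into and out of each state. For $l\ne0$, the flow into $W_l$ lies between $2^{-l}p(W_0)$ and $2^{-l}$. The probability of leaving $W_l$ lies between $s_l$ and $s_l+2\cdot2^{-l}\le3s_l$. Hence
$$\epsilon\,p(W_0)/3\le p(W_l)\le\epsilon.$$
The flow into $B_l$ is at most $\epsilon^22^{-l}$, and the probability of leaving it is at least $2^{-l-1}$. So $p(B_l)\le2\epsilon^2$. Also $p(B_0)\le\sum_{l\ne0}\epsilon s_l\le2^{-n}$. For large $n$ we obtain
$$p(B)\le2n\epsilon^2+2^{-n}=\delta/8+2^{-n}\le\delta/6.$$
This proves (i). Moreover, $p(C)=p(B)/\delta\le1/6$ and $\sum_{l\ne0}p(W_l)\le n\epsilon\le1/6$. Therefore
\begin{equation}\label{eq-mass}
p(W_0)\ge1/2,\qquad p(W_l)\ge\epsilon/6\quad(l\ne0).
\end{equation}

\smallskip\noindent{\bf Proving (ii):} Fix a nonrandomized stationary policy. Let $I$ be the set of levels $l\ne0$ such that it takes action $0$ at $W_l$.

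Suppose first that $|I|\le n/2$. If $z_0=W_l$ with $l\notin I\cup\{0\}$, then $z_1=B_0$ with probability at least $1/2$, and the path is bad with $m=1$. By (\ref{eq-mass}), this has total probability at least $n\epsilon/24$, which suffices.

Now suppose that $|I|>n/2$, and condition on $z_0=W_0$. Let $J_s,U_s$ be the variables used in the step from $z_{s-1}$ to $z_s$. For $l\in I$, define the events
$$F_l:=\Big\{\max_{s\le2^l}J_s=\max_{s\le2^{l+2}}J_s=l\Big\},\qquad G_l:=\big\{U_s\le\epsilon2^{-l}\text{ for some }2^l<s\le2^{l+1}\big\}.$$
Assume that $F_l\cap G_l$ occurs and that no coin shows heads in the first $2^{2n+2}$ steps. The chain then enters $W_l$ by time $2^l$ and stays at level $l$ through time $2^{l+2}$. It moves to $B_l$ no later than time $2^{l+1}$. So the path is bad with $m=2^{l+1}$.

The probability that no mark exceeds $l$ in $2^{l+2}$ steps is at least $(1-2^{-l})^{2^{l+2}}\ge4^{-4}$. Given this, the mark $l$ appears in the first $2^l$ steps with probability at least $1/2$. Hence $\Pr(F_l)\ge2^{-9}$. We also have $\epsilon/2\le\Pr(G_l)\le\epsilon$. The events $G_l$ are independent of each other and of the marks. By Bonferroni's inequality,
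$$\Pr\Big(\bigcup_{l\in I}(F_l\cap G_l)\Big)\ge\frac n2\cdot2^{-9}\cdot\frac\epsilon2-\frac{(n\epsilon)^2}{2}\ge2^{-12}n\epsilon.$$
Some coin shows heads in the first $2^{2n+2}$ steps with probability at most $2^{2-n}$, and this is at most $2^{-13}n\epsilon$ for large $n$. Since $p(W_0)\ge1/2$, the path is bad with probability at least $2^{-14}n\epsilon=2^{-16}\sqrt{n\delta}$.
\end{proof}

\subsubsection{The Infinite Construction}

\noindent{\bf Step (i): parameters.} We may assume that $\bar e(H)\to0$. Otherwise we replace $\bar e$ by $\min\{\bar e(H),1/\log(2+H)\}$, which also fails the test. With $H_k=2^{2^k}$ as before, put
$$n_k:=2^k,\qquad\omega_k:=\bar e(H_{k+4}),\qquad\delta_k:=\min\big\{(\omega_k-\omega_{k+1})/2,\ 2^{-18}n_k^{-1}\big\},\qquad k\ge0.$$
By the equivalence of (\ref{eq-test}) and (\ref{eq-series}), $\sum_k\sqrt{n_k\omega_k}=\infty$. Since
$$\sqrt{n_k\omega_k}\le\sum_{l\ge k}2^{(k-l)/2}\sqrt{n_l(\omega_l-\omega_{l+1})},$$
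the series $\sum_l\sqrt{n_l(\omega_l-\omega_{l+1})}$ diverges. Hence so does $\sum_k\sqrt{n_k\delta_k}$.

Fix $k_0\ge18$ so large that Lemma~\ref{lem-gadget} applies for $n\ge n_{k_0}$. Let $\K:=\{k\ge k_0\mid\delta_k\ge n_k^{-2}\}$. The omitted indices contribute a convergent series, so
\begin{equation}\label{eq-param}
\sum_{k\in\K}\sqrt{n_k\delta_k}=\infty,\qquad2\sum_{l\ge k}\delta_l\le\min\{\omega_k,1/8\}\quad(k\ge0).
\end{equation}
For $k\in\K$, let $(Z_k,q_k,\mu_k,p_k,B^{(k)},h_k,g_k)$ be given by the lemma for $(n_k,\delta_k)$. All coordinate indices below lie in $\K$.

\medskip\noindent{\bf Step (ii): dynamics.} The MDP proceeds in rounds of two steps. A round starts at a \emph{full state} $z\in\prod_kZ_k$.

In the first step, clock $k$ rings with probability $\lambda_k:=2^{-5n_k}$, independently for different $k$ and regardless of the action. Almost surely only finitely many clocks ring. Let $K$ be the largest index that rings, with $K=0$ if none does. The MDP moves to the \emph{decision state} $(K,(z_k)_{k\ge K})$. Thus the coordinates below $K$ are erased.

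In the second step, an action $a$ is taken. If $K\ne0$, coordinate $K$ moves according to $q_K(\cdot\,|\,z_K,a)$, and each coordinate $k<K$ is drawn independently from $p_k$. All other coordinates are unchanged. The result is the next full state.

The full states and decision states form a Borel space $\X_0$, on which all transition laws are discrete. Let $\mu^*$ use $\mu_K(\cdot\,|\,z_K)$ at decision states with $K\ne0$, and action $0$ elsewhere. Under $\mu^*$ the product measure $\bigotimes_kp_k$ is preserved by a round. Let $p^*$ be the average of this measure and its image after one step. Then $\gamma^*:=\mu^*(da\,|\,x)\,p^*(dx)$ belongs to $\G$.

\medskip\noindent{\bf Step (iii): cost and duality gap.} We have
$$\theta_k:=\Pr(K=k)\ge\lambda_k/2,\qquad\Pr(K>k)\le2\lambda_k^2.$$
Let $\chi_k(z)$ be the indicator that $z_l\notin B^{(l)}$ for all $l>k$. Define a function on $\X_0$ by
$$\tilde h_k:=\begin{cases}
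\chi_k(z)\,h_k(z_k)/\theta_k&\text{at full states, and at decision states with }K<k,\\
\chi_k(z)\,(h_k-g_k)(z_k)/\theta_k&\text{at decision states with }K=k,\\
0&\text{at decision states with }K>k.
\end{cases}$$
Let $d_k:=\tilde h_k-q\tilde h_k$. At decision states $d_k=0$ for both actions. This uses $q_kh_k=h_k-g_k$ when $K=k$, and $\int h_k\,dp_k=0$ when $K>k$. At full states,
$$d_k(z)=\chi_k(z)\big(g_k(z_k)+\theta_k^{-1}\Pr(K>k)\,h_k(z_k)\big).$$
Since $\theta_k^{-1}\Pr(K>k)\|h_k\|\le2^{2-2n_k}\le\delta_k$, we obtain
\begin{equation}\label{eq-dk}
\big|d_k(z)-\chi_k(z)\ind_{B^{(k)}}(z_k)\big|\le2\delta_k.
\end{equation}
At most one of the numbers $\chi_k(z)\ind_{B^{(k)}}(z_k)$ is nonzero. So the series
$$c:=1+\sum_kd_k$$
converges and has uniformly bounded partial sums. By (\ref{eq-param}) and (\ref{eq-dk}), $7/8\le c\le17/8$ everywhere. Moreover,
\begin{equation}\label{eq-burst}
c(z)\ge15/8\quad\text{at a full state $z$ for which $\{k\mid z_k\in B^{(k)}\}$ is finite and nonempty.}
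\end{equation}

Each $d_k$ has $\gamma^*$-integral zero, so $\int c\,d\gamma^*=1$ by bounded convergence. For an integer $k\ge0$, let $h^{(k)}:=\sum_{l<k}\tilde h_l$. Then
\begin{equation}\label{eq-dualfeas}
c+qh^{(k)}-h^{(k)}=1+\sum_{l\ge k}d_l\ge1-\omega_k.
\end{equation}
Hence $\gamma^*$ solves $(\mathrm P)$, and Assumption~\ref{as-lp} holds with $\rho^*=1$.

Next, $\|h^{(k)}\|\le\sum_{l<k}2^{8n_l+1}\le2^{8n_k}=H_{k+3}$. So $e(H)\le\omega_k\le\bar e(H)$ for $H_{k+3}\le H\le H_{k+4}$. For $H\le H_3$, the choice $h^{(0)}=0$ gives $e(H)\le\omega_0\le\bar e(H)$.

\medskip\noindent{\bf Step (iv): every $f\in\F$ fails.} Fix $f$, and start at a full state $z(0)\sim\bigotimes_kp_k$. Let $z(r)$ be the full state after round $r$. Let $\sigma_k(s)$ be the round in which clock $k$ rings for the $s$th time, with $\sigma_k(0):=0$.

Let $\xi_k$ consist of $z_k(0)$, the ringing times of clock $k$, and an independent sequence of variables that drive the transitions of coordinate $k$ at its successive rings. The $\xi_k$ are independent. Let $(y_k(s))_{s\ge0}$ be the path in $Z_k$ that starts at $z_k(0)$, is driven by those variables, and uses the policy
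$$y\mapsto f\big(k,\,y,\,(z_l(0))_{l>k}\big).$$
Given $(\xi_l)_{l>k}$, this is a fixed nonrandomized stationary policy on $Z_k$. As long as no clock above $k$ has rung,
\begin{equation}\label{eq-couple}
z_k(r)=y_k(s)\qquad\text{for }\sigma_k(s)\le r<\sigma_k(s+1).
\end{equation}

Let $E_k$ be the event that $y_k$ is bad and that $\sigma_k(2m)\ge2\sigma_k(m)$ for the least $m$ witnessing this. For fixed $m$, the variables $\sigma_k(m)$ and $\sigma_k(2m)-\sigma_k(m)$ are independent and identically distributed. They are also independent of $y_k$ and $(\xi_l)_{l>k}$. Lemma~\ref{lem-gadget}(ii) therefore gives
$$\Pr\big(E_k\mid(\xi_l)_{l>k}\big)\ge2^{-17}\sqrt{n_k\delta_k}.$$
The event $E_k$ is determined by $(\xi_l)_{l\ge k}$. Conditioning successively, beginning with the smallest index, we get
$$\Pr\Big(\bigcap_{k_1\le k\le k_2}E_k^c\Big)\le\prod_{k_1\le k\le k_2}\big(1-2^{-17}\sqrt{n_k\delta_k}\big).$$
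By (\ref{eq-param}), infinitely many $E_k$ occur almost surely.

The probability that a clock above $k$ rings in the first $\sigma_k(2^{2n_k+2})$ rounds is at most
$$2^{2n_k+2}\lambda_k^{-1}\cdot2\lambda_k^2=2^{3-3n_k}.$$
Almost surely this happens for only finitely many $k$. Also $\sum_kp_k(B^{(k)})<\infty$, and each round changes finitely many coordinates. So almost surely every $z(r)$ has only finitely many coordinates with $z_k(r)\in B^{(k)}$.

Consider a large $k$ for which $E_k$ occurs, and put $N:=\sigma_k(2m)$. By (\ref{eq-couple}) and (\ref{eq-burst}), at least $N/2$ of the full states $z(0),\ldots,z(N-1)$ have cost at least $15/8$. All states have cost at least $7/8$. Therefore
$$\Av_{2N}c\ge7/8+1/4=9/8.$$
Since $N\ge\sigma_k(1)\to\infty$, we obtain $\limsup_n\Av_nc\ge9/8$ almost surely. By conditioning on the state at time $0$ and at time $1$, the same holds from $p^*$-a.a.\ initial states.

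\medskip\noindent{\bf Step (v): compactification.} Let $\mathcal A$ be a countable algebra, over the rationals, of bounded functions on $\X_0$. We choose it so that it separates points, contains $1$, $c$ and all $\tilde h_k$, and is closed under the operators $\phi\mapsto q\phi(\cdot,a)$ for $a=0,1$.

The map $x\mapsto(\phi(x))_{\phi\in\mathcal A}$ is a Borel injection into a countable product of compact intervals. Identify $\X_0$ with its image, which is a Borel set, and let $\X$ be its closure. The functions in $\mathcal A$ extend continuously to $\X$. By the Stone--Weierstrass theorem, they are dense in the space of continuous functions on $\X$.

The two operators above extend to positive linear operators on that space that preserve constants. By the Riesz representation theorem, they define a weakly continuous kernel on $\X$. It agrees with $q$ on $\X_0$, so $\X_0$ is absorbing. The bounds on $c$ and $\|h^{(k)}\|$, and the inequality $c+qh^{(k)}-h^{(k)}\ge1-\omega_k$ from (\ref{eq-dualfeas}), extend by continuity. The conclusions of Steps (iii) and (iv) thus hold on $\X$. This proves Theorem~\ref{thm-sharp}.\qed

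\subsection{Proof of Theorem~\ref{thm-extreme}}

Throughout this subsection, $\gamma$ is an extreme point of $\G$ and $p:=\hat\gamma$.

\subsubsection{Reduction to Bounded Averages}

We use Douglas's argument relating extremality to density in $L^1$ \cite{Dou64}.

\begin{lemma}\label{lem-tests}
There is a $\gamma$-integrable $\psi:\Gamma\to[0,\infty]$ with the following properties, for every policy, every initial state and every $\phi\in\Phi$. If $\sup_n\E[\Av_n\psi]<\infty$, then $\Av_n\phi\to\int\phi\,d\gamma$ in $L^1$. If $\sup_n\Av_n\psi<\infty$ a.s., then $\Av_n\phi\to\int\phi\,d\gamma$ a.s.
\end{lemma}

\begin{proof}
Suppose that $\eta\in L^\infty(\gamma)$, with $|\eta|\le1$, annihilates the constants and all functions $h-qh$ with $h$ bounded. Then $(1\pm\eta)\gamma\in\G$, so $\eta=0$ by extremality. By the Hahn--Banach theorem, these functions span a dense subspace of $L^1(\gamma)$.

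Enumerate $\Phi$ as $\phi_1,\phi_2,\ldots$. Since $h-qh$ has mean zero, we can choose bounded $h_{ik}$, for $i,k\ge1$, such that
$$r_{ik}:=\Big|\phi_i-\int\phi_i\,d\gamma+qh_{ik}-h_{ik}\Big|\qquad\text{satisfies}\qquad\int r_{ik}\,d\gamma\le2^{-i}4^{-k}.$$
Let $\psi:=\sum_{i,k}2^kr_{ik}$. Then
$$\Big|\Av_n\phi_i-\int\phi_i\,d\gamma\Big|\le2^{-k}\Av_n\psi+n^{-1}|N_n(h_{ik})|.$$
Let $n\to\infty$, using (\ref{eq-mart}), and then let $k\to\infty$.
\end{proof}

Part (i) of the theorem follows from this lemma and Prop.~\ref{prp-drift} with $b=\int\psi\,d\gamma+1$.

For part (ii), define for $f\in\F$ and $T\ge1$
$$V_T(f,x):=\E^f_x\Big[\max_{n\le T}\sqrt{\Av_n\psi}\,\Big]+\max_{n\le T}\sqrt{\E^f_x[\Av_n\psi]}.$$
By Lemma~\ref{lem-tests}, it suffices to prove that
\begin{equation}\label{eq-goal}
\text{for }p\text{-a.a. }x,\text{ there is }f\in\F\text{ with }\sup_TV_T(f,x)<\infty.
\end{equation}
In doing so, we may replace $\psi$ by any larger $\gamma$-integrable function.

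\subsubsection{A Maximal Inequality for Nonrandomized Stationary Policies}

We need the following fact \cite{Fei96}: the laws of $\{(x_t,a_t)\}$ generated by policies in $\F$ and arbitrary initial distributions form a Borel set of probability measures on $(\X\times\A)^\infty$. The quantity $V_T(f,x)$ is a Borel function of $\Pr^f_x$. Hence
$$R_T(x):=\inf_{f\in\F}V_T(f,x)$$
is lower semianalytic, and therefore universally measurable.

The next lemma does not use Assumption~\ref{as-noise}. Its first part follows Garsia's proof of the maximal ergodic theorem \cite{Gar65}, in a finite-horizon form similar to Calder\'on's transference argument \cite{Cal68}.

\begin{lemma}\label{lem-max}
For all $f\in\F$, $x\in\X$ and $N,T\ge1$,
\begin{equation}\label{eq-max}
\sum_{t<N}\E^f_x[V_T(f,x_t)]\le2N+2\sum_{t<N+T}\E^f_x[\psi(x_t,a_t)].
\end{equation}
Moreover, $\int\sup_TR_T\,dp\le3+2\int\psi\,d\gamma$.
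\end{lemma}

\begin{proof}
Let $Q$ be a Markov kernel on a measurable space, let $w\ge0$ be a function on that space, and let $\lambda>0$. Put
$$w^*:=\max_{1\le n\le T}n^{-1}\sum_{t<n}Q^tw,\qquad S:=\max_{0\le n\le T}\Big(\sum_{t<n}Q^tw-n\lambda\Big).$$
Then $\{S>0\}=\{w^*>\lambda\}$. Considering this set and its complement separately gives
$$S+\lambda\ind_{\{w^*>\lambda\}}\le w+QS.$$
Apply $Q^t$, sum over $t<N$, and use $0\le S\le\sum_{t<T}Q^tw$. This yields
$$\lambda\sum_{t<N}Q^t\ind_{\{w^*>\lambda\}}\le\sum_{t<N+T}Q^tw.$$
(All cancelled terms are finite wherever the right-hand side is finite.) Since $\sqrt{w^*}\le1+\int_1^\infty\ind_{\{w^*>s^2\}}\,ds$, we obtain
$$\sum_{t<N}Q^t\sqrt{w^*}\le N+\sum_{t<N+T}Q^tw.$$
We use this twice. First let $Q$ be the shift on the space of paths and $w=\psi(x_0,a_0)$, take $\E^f_x$, and use the Markov property. Then let $Q$ be the transition kernel induced by $f$ and $w=\psi(\cdot,f(\cdot))$. Adding the two results gives (\ref{eq-max}).

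Now let $R$ be a Borel function with $0\le R\le\min\{R_T,L\}$, for some constant $L$. Apply Prop.~\ref{prp-drift} to $\psi':=2\psi+L-R$ with $b:=\int\psi'\,d\gamma+1$. For the resulting $f$ and any $x$ with $u(x)<\infty$,
\begin{align*}
(N+T)b+u(x)&\ge2\sum_{t<N+T}\E^f_x[\psi(x_t,a_t)]+NL-\sum_{t<N}\E^f_x[R(x_t)]\\
&\ge N(L-2).
\end{align*}
The last step uses $R\le V_T(f,\cdot)$ and (\ref{eq-max}). Letting $N\to\infty$ gives $b\ge L-2$, that is, $\int R\,dp\le3+2\int\psi\,d\gamma$.

Taking the supremum over $R$ and $L$ gives the same bound for $R_T$. Since $R_T$ is nondecreasing in $T$, monotone convergence completes the proof.
\end{proof}

\subsubsection{Passing to the Infinite Horizon}

We now prove (\ref{eq-goal}) under Assumption~\ref{as-noise}. We may take $\nu$ to be a probability measure. Let $k(x,a,y)$ be a jointly measurable density of the absolutely continuous part of $q(dy\,|\,x,a)$ with respect to $\nu$. Put
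$$D:=\Big\{(x,a)\in\Gamma\;\Big|\;\int k(x,a,y)\,\nu(dy)>0\Big\}.$$
Outside $D$ the transition laws are discrete.

\medskip\noindent{\bf Case 1: $\gamma(D)=0$.} Choose finite sets $A_j\uparrow\A$ with $\gamma\{a\notin A_j\}\le2^{-j}$, and let $w(a):=\sum_j\ind_{\{a\notin A_j\}}$. This function is $\gamma$-integrable and has finite sublevel sets. After enlarging $\psi$, we may assume that $\psi\ge w$ and that $\psi=\infty$ on $D$.

By Lemma~\ref{lem-max}, $p$-a.a.\ $x$ satisfy $L:=1+\sup_TR_T(x)<\infty$. Fix such an $x$, and choose $f_T\in\F$ with $V_T(f_T,x)\le L$.

Let $Y$ consist of $x$ and all states reachable from it by transitions of positive probability from pairs outside $D$. This set is countable. Pass to a subsequence along which, for each $y\in Y$, either $f_T(y)$ is eventually constant or $w(f_T(y))\to\infty$. In the former case let $f(y)$ be that constant. At all other states let $f$ agree with a fixed element of $\F$. Then $f\in\F$.

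We claim that along every finite path $y_0=x,y_1,\ldots,y_t$ of positive probability $\beta$ under $f$, we have $(y_s,f(y_s))\notin D$ and $f_T(y_s)=f(y_s)$ for large $T$, for all $s\le t$. By induction, assume this for $s<t$. Then $y_t\in Y$, and for large $T$ the path also has probability $\beta$ under $f_T$. Hence
$$\beta\sqrt{\psi(y_t,f_T(y_t))/(t+1)}\le V_T(f_T,x)\le L.$$
Thus $\psi(y_t,f_T(y_t))$ stays bounded. This proves the claim for $s=t$.

Consequently, over any finite horizon, $\Pr^f_x$ is carried by countably many state-action paths. Each of them has the same probability under $f_T$ for large $T$. Fatou's lemma gives
$$V_n(f,x)\le\liminf_TV_n(f_T,x)\le L,\qquad\forall\,n.$$
This is (\ref{eq-goal}).

\medskip\noindent{\bf Case 2: $\gamma(D)>0$.} We show that $\gamma$ is concentrated on the graph of some $f\in\F$.

The map $(x,a)\mapsto k(x,a,\cdot)$ is measurable into the unit ball of the separable space $L^1(\nu)$. For each $j\ge1$, take a countable partition of $\Gamma$ such that this map oscillates by at most $1/j$ on each cell. Let $\mathcal C$ be a countable algebra that contains all these cells and generates the Borel sets of $\Gamma$.

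By part (i) of the theorem, there are $f\in\F$ and $x\in\X$ such that the measures $\gamma_n(E):=\E^f_x[\Av_n\ind_E]$ converge to $\gamma(E)$ for all $E\in\mathcal C$. By Scheff\'e's lemma, $\sum_E|\gamma_n(E)-\gamma(E)|\to0$ over the cells of each partition. It follows that
$$\int k(x',a,\cdot)\,\gamma_n(d(x',a))\to\int k(x',a,\cdot)\,\gamma(d(x',a))\qquad\text{in }L^1(\nu).$$
The limit is the density of a nonzero measure $m_0$.

Let $P$ be the kernel induced by $f$. The measure $\hat\gamma_nP$ dominates the measure whose density is the left-hand side above, and $\|\hat\gamma_nP-\hat\gamma_n\|\le2/n$. So $m_0$ belongs to the set
$$\mathcal M:=\big\{m\text{ a finite measure on }\X\;\big|\;\|(m-\hat\gamma_n)^+\|\to0\big\}.$$
Every measure in $\mathcal M$ has mass at most $1$. The set $\mathcal M$ is closed under $m\mapsto mP$, under the maximum of two measures, and under limits in total variation.

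The measures $m_{j+1}:=m_j\vee m_jP$ therefore increase to some $m\in\mathcal M$ with $mP\le m$. Both sides have the same mass, so $mP=m$.

Let $\gamma'$ be the image of $m$ under $y\mapsto(y,f(y))$. It is a nonzero invariant measure. For $E\in\mathcal C$ we have $\gamma'(E)\le\lim_n\gamma_n(E)=\gamma(E)$, so $\gamma'\le\gamma$ by the monotone class theorem. Since $\gamma$ is extreme, it is a multiple of $\gamma'$.

Thus $p$ is invariant under $f$, and $\gamma$ is the law of $(x_t,a_t)$ for all $t$ when $x_0\sim p$. Integrating (\ref{eq-max}) with respect to $p$ and letting $N\to\infty$ gives $\int V_T(f,x)\,p(dx)\le2+2\int\psi\,d\gamma$. Now (\ref{eq-goal}) follows by monotone convergence. This completes the proof of Theorem~\ref{thm-extreme}.\qed

\subsection{Proofs of Theorems~\ref{thm-state} and~\ref{thm-constr}}

The next lemma is an instance of the integral representations of von Weizs\"acker and Winkler \cite{WW79}. We include a short proof by Choquet's method of caps \cite{Phe01}.

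\begin{lemma}\label{lem-choquet}
Every $\gamma\in\G$ can be written as $\int\gamma'\,\Lambda(d\gamma')$, where $\Lambda$ is a probability measure concentrated on the extreme points of $\G$.
\end{lemma}

\begin{proof}
A finite measure on $\Gamma$ is invariant if and only if it annihilates $q\ind_E-\ind_E$ for all $E$ in a countable algebra that generates the Borel sets of $\X$. Give $\Gamma$ a Polish topology, with the same Borel sets, in which these countably many functions are continuous \cite[Sect.~13]{Kec95}.

Choose increasing compact sets $K_j$ with $\gamma(K_j^c)\le2^{-j}$, and let $W:=1+\sum_j\ind_{K_j^c}$. This function is $\gamma$-integrable and has compact sublevel sets. By Prohorov's theorem, the invariant measures $m\ge0$ with $\int W\,dm\le1$ form a compact metrizable convex set $\mathcal S$.

Let $m\ne0$ be an extreme point of $\mathcal S$. Then $\int W\,dm=1$. If $m/m(\Gamma)=(\gamma_1+\gamma_2)/2$ with $\gamma_i\in\G$, then $m$ is a proper convex combination of the measures $\gamma_i/\int W\,d\gamma_i\in\mathcal S$. This forces $\gamma_1=\gamma_2$. So $m/m(\Gamma)$ is extreme in $\G$.

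By Choquet's theorem, $\gamma/\int W\,d\gamma$ is a mixture of extreme points of $\mathcal S$. Normalizing the nonzero ones and reweighting gives $\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-state}]
Let $G$ be the set of states at which some $f\in\F$ is pathwise optimal. Pathwise optimality is a Borel condition on $\Pr^f_x$. By the fact from \cite{Fei96} quoted above, $G$ is analytic and hence universally measurable.

Decompose $\gamma^*$ as in Lemma~\ref{lem-choquet}. Since $\gamma^*$ is optimal, $\int c\,d\gamma'=\rho^*$ for $\Lambda$-a.a.\ $\gamma'$. For these $\gamma'$, Theorem~\ref{thm-extreme}(ii) with $\Phi=\{c\}$ gives $\hat\gamma'(G)=1$. So every Borel set disjoint from $G$ is $p^*$-null, and $p^*(G)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-constr}]
Let $v(\gamma):=(\int c_i\,d\gamma)_{0\le i\le d}$. By Lemma~\ref{lem-choquet}, $v(\gamma^*)=\int v(\gamma')\,\Lambda(d\gamma')$, and $v(\gamma')$ is finite for $\Lambda$-a.a.\ $\gamma'$. The mean of an integrable random vector in $\R^{d+1}$ lies in the convex hull of any set that carries its law. Hence $v(\gamma^*)$ is a convex combination of finitely many vectors $v(\gamma_j)\in\R^{d+1}$, with each $\gamma_j$ extreme. Put $v_{ij}:=\int c_i\,d\gamma_j$.

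Consider the finite linear program of minimizing $\sum_j\alpha_jv_{0j}$ subject to
$$\alpha\ge0,\qquad\sum_j\alpha_j=1,\qquad\sum_j\alpha_jv_{ij}=\int c_i\,d\gamma^*\quad(1\le i\le d).$$
It has $d+1$ equality constraints, so it has an optimal solution $\alpha$ with at most $d+1$ nonzero entries. Its value is at most $\int c_0\,d\gamma^*$. Equality holds because $\sum_j\alpha_j\gamma_j$ is feasible for $(\mathrm P_c)$.

For each $j$ with $\alpha_j>0$, apply Theorem~\ref{thm-extreme} to $\gamma_j$ with $\Phi=\{c_0,\ldots,c_d\}$. Part (i), or part (ii) under Assumption~\ref{as-noise}, gives the required pair $(f_j,y_j)$.
\end{proof}

\addcontentsline{toc}{section}{References}
{\small
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{AY23} Arapostathis, A. and Y\"uksel, S. (2023). Convex analytic method revisited: Further optimality results and performance of deterministic policies in average cost stochastic control. \emph{J. Math. Anal. Appl.}, 517:126567.

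\bibitem{BS78} Bertsekas, D. P. and Shreve, S. E. (1978). \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press.

\bibitem{BR63} Blackwell, D. and Ryll-Nardzewski, C. (1963). Non-existence of everywhere proper conditional distributions. \emph{Ann. Math. Statist.}, 34:223--225.

\bibitem{Bor88} Borkar, V. S. (1988). A convex analytic approach to Markov decision processes. \emph{Probab. Theory Related Fields}, 78:583--602.

\bibitem{Cal68} Calder\'on, A. P. (1968). Ergodic theory and translation-invariant operators. \emph{Proc. Natl. Acad. Sci. USA}, 59:349--353.

\bibitem{CMS14} Cavazos-Cadena, R., Montes-de-Oca, R., and Sladk\'y, K. (2014). A counterexample on sample-path optimality in stable Markov decision chains with the average reward criterion. \emph{J. Optim. Theory Appl.}, 163:674--684.

\bibitem{Der70} Derman, C. (1970). \emph{Finite State Markovian Decision Processes}. Academic Press.

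\bibitem{Dou64} Douglas, R. G. (1964). On extremal measures and subspace density. \emph{Michigan Math. J.}, 11:243--246.

\bibitem{Fei96} Feinberg, E. A. (1996). On measurability and representation of strategic measures in Markov decision processes. In \emph{Statistics, Probability and Game Theory: Papers in Honor of David Blackwell}, IMS Lecture Notes Monogr. Ser. 30, pp.~29--43.

\bibitem{FS96} Feinberg, E. A. and Shwartz, A. (1996). Constrained discounted dynamic programming. \emph{Math. Oper. Res.}, 21:922--945.

\bibitem{FR68} Fisher, L. and Ross, S. M. (1968). An example in denumerable decision processes. \emph{Ann. Math. Statist.}, 39:674--675.

\bibitem{Gar65} Garsia, A. M. (1965). A simple proof of E. Hopf's maximal ergodic theorem. \emph{J. Math. Mech.}, 14:381--382.

\bibitem{HL93} Hern\'andez-Lerma, O. (1993). Existence of average optimal policies in Markov control processes with strictly unbounded costs. \emph{Kybernetika}, 29:1--17.

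\bibitem{HGL03} Hern\'andez-Lerma, O., Gonz\'alez-Hern\'andez, J., and L\'opez-Mart\'inez, R. R. (2003). Constrained average cost Markov control processes in Borel spaces. \emph{SIAM J. Control Optim.}, 42:442--468.

\bibitem{HL94} Hern\'andez-Lerma, O. and Lasserre, J. B. (1994). Linear programming and average optimality of Markov control processes on Borel spaces---unbounded costs. \emph{SIAM J. Control Optim.}, 32:480--500.

\bibitem{HL99} Hern\'andez-Lerma, O. and Lasserre, J. B. (1999). \emph{Further Topics on Discrete-Time Markov Control Processes}. Springer.

\bibitem{Jen06} Jenkinson, O. (2006). Every ergodic measure is uniquely maximizing. \emph{Discrete Contin. Dyn. Syst.}, 16:383--392.

\bibitem{Kec95} Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}. Springer.

\bibitem{Kre85} Krengel, U. (1985). \emph{Ergodic Theorems}. De Gruyter.

\bibitem{Kur89} Kurano, M. (1989). The existence of a minimum pair of state and policy for Markov decision processes under the hypothesis of Doeblin. \emph{SIAM J. Control Optim.}, 27:296--307.

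\bibitem{Las99} Lasserre, J. B. (1999). Sample-path average optimality for Markov control processes. \emph{IEEE Trans. Automat. Control}, 44:1966--1971.

\bibitem{Phe01} Phelps, R. R. (2001). \emph{Lectures on Choquet's Theorem}, 2nd ed. Springer.

\bibitem{PZ23} Piunovskiy, A. and Zhang, Y. (2023). Extreme occupation measures in Markov decision processes with a cemetery. arXiv:2307.03158.

\bibitem{VA99} Vega-Amaya, O. (1999). Sample path average optimality of Markov control processes with strictly unbounded cost. \emph{Appl. Math. (Warsaw)}, 26:363--381.

\bibitem{VZ16} Venel, X. and Ziliotto, B. (2016). Strong uniform value in gambling houses and partially observable Markov decision processes. \emph{SIAM J. Control Optim.}, 54:1983--2008. arXiv:1505.07495.

\bibitem{WW79} von Weizs\"acker, H. and Winkler, G. (1979). Integral representation in the set of solutions of a generalized moment problem. \emph{Math. Ann.}, 246:23--32.

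\bibitem{YuMP} Yu, H. (2019). On the minimum pair approach for average-cost Markov decision processes with countable discrete action spaces and strictly unbounded costs. arXiv:1902.10685.

\bibitem{YuLP} Yu, H. (2019). On linear programming for constrained and unconstrained average-cost Markov decision processes with countable action spaces and strictly unbounded costs. arXiv:1905.12095.

\end{thebibliography}}

\end{document}
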